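# When Restart Beats Every Monotone Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

ODE, SDE and predictor–corrector samplers for diffusion models work their way down the noise axis. The Restart sampler of Xu et al. goes back up. We determine how much this can be worth when the denoiser is a black box with uniformly bounded error. Call a sampler *monotone* if it never queries a noise level more than twice an earlier one.

For bounded data, any error that Restart removes using exact scores and exact ODE solves can also be removed by a monotone sampler with $e^{O(B)}$ times polynomially many evaluations. Here $e^B$ bounds how much the accumulated error overweights any event. We show that the exponential dependence on $B$ is necessary.

We then prove a lifting theorem. After adding coordinates and an exponentially small perturbation, every distribution on the hypercube is sampled by Restart, with rounded output, in 43 evaluations. The perturbation gives a monotone sampler no help unless it makes exponentially many queries. This yields $d$-dimensional instances, with a network accurate at all inputs and noise levels, on which every monotone sampler needs $\tilde\Omega(\sqrt d)$ evaluations. It also yields instances on which every subexponential monotone sampler plateaus at the network's error, while Restart's error is exponentially small. The separating instances are constructed, and they use the network in regions of very low probability.

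## 1 Introduction

A diffusion model produces data by integrating a differential equation whose drift comes from a neural network [2, 3]. A sampler is judged by the accuracy of its output and by its number of function evaluations (NFE). ODE and SDE samplers trade these off differently, but both visit the noise levels in decreasing order.

Xu et al. [1] proposed *Restart*, which repeatedly adds a large amount of noise and runs the backward ODE again. In their experiments it is faster than SDE samplers and breaks through the quality plateau of ODE samplers. Their explanation is that restarting contracts accumulated error more effectively. That argument compares upper bounds for three particular methods, so it leaves open whether a better monotone sampler could always do as well.

Later work approaches this question from several sides. Schaeffer et al. [4] analyze stochasticity within the family of reverse SDEs. Khan [5] finds experimentally that deterministic non-monotone schedules do not help. Xun and Price [6] prove that some distributions need $\tilde\Omega(\sqrt d)$ evaluations, and $\tilde O(\sqrt d)$ sufficiently accurate evaluations are now known to be enough in general [7, 8]. Kou and Wang [9] bound the number of parallel rounds. None of these theorems separates samplers by the order in which they visit noise levels.

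We compare Restart with all monotone algorithms at once, allowing them unlimited computation and memory. The outcome depends on how atypical the samples have become. If the accumulated error only reweights events by polynomial factors, a corrector at a single noise level matches exact Restart at polynomial cost. If it has carried the samples into regions of very low probability, one restart can replace exponentially many monotone evaluations.

We make three contributions. **(1)** We prove that the worst-case cost of replacing exact Restart by a monotone sampler is exponential in the accumulated error, with upper and lower bounds that match up to the constant in the exponent (Sec 3). **(2)** We prove a lifting theorem that turns black-box lower bounds for sampling on the hypercube into separations between Restart and all monotone samplers (Sec 4). **(3)** We deduce separations in both speed and quality, with networks that are uniformly accurate at every noise level (Sec 4.2).

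## 2 Background on Samplers as Query Algorithms

Let $p$ be a distribution on $\mathbb R^d$ with bounded support, and let $p_t=p*\mathcal N(0,t^2I)$. Its denoiser is
$$D(x,t)=\mathbb E[X\mid X+tZ=x]=x+t^2\nabla\log p_t(x),$$
where $X\sim p$ and $Z\sim\mathcal N(0,I)$ are independent. A *network* is any measurable function $D_\theta(x,t)$. It has *error $\epsilon$* on a set of noise levels if $\|D_\theta-D\|\le\epsilon$ at those levels for all $x$. Up to a factor of $t$, this is the uniform approximation error used in [1].

The backward ODE $dx/dt=(x-D(x,t))/t$ transports the marginals $p_t$. Its Euler step from $t$ to $t'$ is
$$x\leftarrow \frac{t'}{t}\,x+\Big(1-\frac{t'}{t}\Big)D_\theta(x,t).\tag{1}$$

**Restart** begins with a law $\mu$ at level $t_{\max}$ and runs the ODE down to $t_{\min}$. Each of its $K$ iterations adds $\mathcal N(0,(t_{\max}^2-t_{\min}^2)I)$ noise and runs the ODE down again. We call these descents *passes* $0,\dots,K$, and use two versions of the algorithm.

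- *Exact Restart* solves the ODE exactly with the true denoiser.
- *Euler Restart* uses (1) and finishes with a step to $t=0$, so it outputs $D_\theta(x,t_{\min})$.

A grid is *admissible* if consecutive levels differ by a factor of at most 2 and $t_{\min}\le2^{-14}t_{\max}$. On the grid that halves the level 14 times, Euler Restart has NFE $14(K+1)+1$.

A **monotone sampler** is any randomized adaptive algorithm whose queries $(x_i,t_i)$ satisfy $t_j\le2t_i$ whenever $i<j$. This includes ODE and SDE solvers, correctors of any length, and particle methods that advance all particles level by level. The factor 2 also admits the small noise increases in the stochastic sampler of [3].

Throughout, $c,C>0$ are absolute constants and $n$ exceeds an absolute constant.

## 3 Explaining when a corrector can replace Restart

The analysis in [1] measures the error accumulated before $t_{\max}$ in total variation. That distance does not distinguish giving a likely region the wrong weight from placing samples where the data almost never go. We use a measure that does.

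**Definition.** The law $\mu$ has *accumulated error $(B,\delta)$*, with $B\ge0$, if $\mu(E)\le e^B\,p_{t_{\max}}(E)+\delta$ for every event $E$.

Suppose Restart repairs such a law. *How many evaluations does it take to repair it without restarting?*

**Theorem 1 (Informal).** *Let $p$ be supported in a ball of radius $Rt_{\max}$, and let $\mu$ have accumulated error $(B,\delta)$. Suppose exact Restart with $K$ iterations reaches total variation error $\eta$. Then a sampler that queries only the level $t_{\max}$ gets within $\eta+3\delta$ of $p_{t_{\max}}$ in $e^{2B}\,\mathrm{poly}(K,d,R,B,1/\delta)$ evaluations. A network with error $t_{\max}/\mathrm{poly}(K,d,R,B,1/\delta)$ suffices.*

No smoothness or isoperimetry of the data is assumed, and multi-level Restart is covered. The exact ODE then carries the repaired law to lower levels without increasing its error.

The proof is a comparison argument in the spirit of [12]. If the corrector fails to mix, some slowly varying function separates $\mu$ from $p_{t_{\max}}$. We show that Restart barely changes such a function, however irregular its ODE flow is.

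No monotone algorithm can avoid the exponential factor.

**Theorem 2 (Informal).** *For $C\le B\le d$ there are instances with accumulated error $(B,e^{-cB})$, with $R\le C\sqrt B$, and with network error $e^{-cB}t_{\max}$ at all levels up to $t_{\max}$, on which Restart has error $e^{-cB}$ after at most two iterations. Every monotone sampler with at most $e^{cB}$ evaluations has total variation error at least $1-e^{-cB}$ on one of them.*

For $C\log d\le B\le d$ and polynomially bounded $K,R,1/\delta$, the worst-case cost of giving up restarts is therefore $e^{\Theta(B)}$. Formal statements and proofs are in Appendix A.1.

In Theorem 2 the network is uninformative above $t_{\max}$. The next section shows that Restart keeps an advantage even when the network is accurate everywhere.

## 4 Separating Restart from monotone samplers

We describe the construction in Sec 4.1 and state its consequences in Sec 4.2. The same construction proves Theorem 2.

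### 4.1 Method

We plant a hidden path in the low-probability part of the distribution. Its odd steps can be discovered only at high noise, and its even steps only at low noise. Hidden chains are classical in query lower bounds [11], and storing the answer at the end of one is the cheat-sheet idea of Aaronson, Ben-David and Kothari [10]. The work here is to realize such a chain in the true denoiser of a distribution, in such a way that the unmodified Restart algorithm follows it.

Fix $\tau\le10^{-4}/\sqrt n$ and put
$$t_{\max}=\tau,\qquad u=t/\tau,\qquad \langle\omega\rangle=e^{\omega/(2\tau^2)},\qquad A=10^4,\qquad\rho=1/200.$$
A point $x=(x^c,x^h,x^y,x^p)$ has a *path* block in $\mathbb R^n$, a scalar *height*, a scalar *clock*, and a *payload* block.

**Path and clock.** Let $g_1,g_2,\dots$ be independent uniform unit vectors in $\mathbb R^n$, and let $c_j=g_1+\dots+g_j$. Define
$$y_{2k+1}=k+1,\quad W_{2k+1}=2k,\qquad y_{2k+2}=k+1-\rho,\quad W_{2k+2}=2k-\tfrac12.$$
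Set $a_j=(c_j,0,Ay_j)$ and $a_0=0$.

**Rungs.** Let $F$ be Lebesgue measure on the ball of radius 8 in $\mathbb R^n$, scaled so that a ball of radius $1/20$ has mass 1. Given payload distributions $\pi_j$ and $\bar\pi$, *rung* $j$ is the measure
$$\langle A^2W_j\rangle\Big[\underbrace{\delta_{a_j}\otimes\pi_j}_{\text{atom}}+\sum_{(H,\omega)}\underbrace{\langle\omega\rangle\,F\otimes(\delta_{\sqrt H}+\delta_{-\sqrt H})\otimes\delta_{Ay_j}\otimes\bar\pi}_{\text{screen}}\Big].\tag{2}$$
The *range* of a screen is $H-\omega u^2$. Roughly, the screen outweighs the atom whenever $\|x^c-c_j\|^2$ exceeds its range.

| Rung | Screens $(H,\omega)$ | Ranges |
|---|---|---|
| odd | $(0.4,-1)$ and $(1.5,\,0.1)$ | $0.4+u^2$ and $1.5-0.1u^2$ |
| even | $(1.5,\,16)$ | $1.5-16u^2$ |

Consecutive path points are at distance 1. An odd atom can therefore be seen from its predecessor at $u=1$, and an even atom at small $u$.

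**Ladders.** The data distribution $p$ is the normalized sum of the rungs, in one of two forms.

- The *short ladder* has rungs 1–3 and no payload block. Rung 3 keeps only the screen $(0.4,-1)$.
- The *long ladder* has rungs 1–5. Rung 5 has no screens, and $c_5$ is replaced by 0. All payloads lie in the ball of radius $0.005$ in $\mathbb R^{3n}$. They satisfy $\pi_1=\pi_2$, $\pi_3=\pi_4$, and $\pi_j\le e^{2n}\bar\pi$ for $j\le4$.

**Masked denoiser.** Call a query *high* if $u>1/2$ and *low* if $u\le1/4$. Odd rungs are *open* at high queries, and even rungs at low queries. Atom $j\le4$ is *visible* if $\|x^c-c_j\|^2\le\ell$, where $\ell=1.7$ when its rung is open and $\ell=0.8$ otherwise. Let $\tilde D(x,t)$ be the denoiser computed after deleting the atoms $j\le4$ that are not visible at $(x,t)$.

### 4.2 Analysis

We now sample distributions $\pi$ on $\{\pm1\}^n$, embedded in the last $n$ of $d=4n+2$ coordinates. The *rounded error* of a sampler is the total variation distance between $\pi$ and the law of the signs of those coordinates. Restart starts from the Gaussian prior $\mathcal N(0,t_{\max}^2I)$, so it uses no evaluations above $t_{\max}$.

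**Theorem 3 (Informal).** *Let $\pi$ be a distribution on $\{\pm1\}^n$ with all masses at least $e^{-2n}$, and let $E$ be any network for it. There is a random distribution on $\mathbb R^d$, exponentially close to an embedded copy of $\pi$, with a network that is as accurate as $E$ up to $e^{-n}$. Euler Restart samples it in 43 evaluations, with any prescribed rounded error $\delta\ge e^{-n/2}$. A monotone sampler making $Q$ queries can be simulated, up to error $CQe^{-cn}$, with $Q$ queries to $E$.*

Every distribution on the hypercube is within $e^{-n}$ of one that meets the mass condition.

*Proof sketch.* The clock makes rung $2k+1$ dominate the early part of pass $k$, and rung $2k+2$ the late part. Restart therefore climbs two rungs per pass. Pass 0 turns Gaussian noise into a random seed. Pass 1 looks the seed up in a table of samples from $\pi$, stored in atoms 3 and 4. Pass 2 carries the result to atom 5, which holds almost all the mass. A monotone sampler can find atom 1 at high noise and atom 2 at low noise, but it cannot return for atom 3. Everything it sees has $\pi$ as a product factor, and so can be computed from $E$. ∎

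The formal statement and proof are in Appendix A.1. Applying the theorem to random codes of unknown rate, the hard family of Xun and Price [6], gives a separation in speed.

**Corollary 1 (Speed).** *Let $\log n\le m\le n/16$. There is a family of instances in dimension $4n+2$, with network error at most $2e^{-m}$ at all noise levels, such that:*

- *Euler Restart with 43 evaluations has rounded error at most $1/n$ on every instance.*
- *Every monotone sampler with at most $\sqrt{n/m}/200$ evaluations has rounded error at least $1/2$ on some instance.*

For polylogarithmic $m$ the lower bound is $\tilde\Omega(\sqrt d)$, which is the worst-case complexity of diffusion sampling [6, 7, 8]. A two-point family gives a separation in quality.

**Corollary 2 (Quality).** *Let $e^{-n/500}\le\epsilon\le1/5$. There is a family of instances in dimension $4n+2$, with network error at most $\epsilon+e^{-n}$ at all noise levels, such that:*

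- *Euler Restart with 43 evaluations has rounded error at most $e^{-n/2}$ on every instance, and this holds for every network of error at most $1/4$.*
- *Every monotone sampler with at most $e^{n/500}$ evaluations has rounded error at least $\epsilon/3$ on some instance.*

### 4.3 Practical considerations

**Which errors call for a restart?** For polynomially bounded parameters, Theorem 1 rules out a superpolynomial advantage for exact Restart when $B=O(\log d)$. That regime includes moderately wrong mode weights. A larger advantage requires samples that are very unlikely under the noised data.

**What do the separations assume?** Our instances are engineered, their constants are large, and they need the network to be accurate where the data have exponentially little mass. The uniform error model of [1] provides this, but a small training loss does not. The separations rule out any general monotone replacement for Restart in that model. They do not identify the cause of its gains on image benchmarks.

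## 5 Conclusion and future direction

Raising the noise level gives a sampler power that better monotone solvers cannot supply. On suitable instances, Restart uses a constant number of evaluations where monotone samplers need $\tilde\Omega(\sqrt d)$, and it removes errors that they cannot remove in subexponentially many. For exact Restart on bounded data, the worst-case cost of doing without it is exponential in the accumulated error.

We have not found the sharp constant in that exponent. It also remains open whether a comparable separation holds when Restart must succeed for every network that is accurate only in $L^2$.

## References

[1] Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu, T. Jaakkola. Restart sampling for improving generative processes. NeurIPS, 2023.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

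[3] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.

[4] B. Schaeffer, R. Rosa, G. Valle. The effect of stochasticity in score-based diffusion sampling: a KL divergence analysis. arXiv:2506.11378.

[5] M. H. Khan. Is monotonic sampling necessary in diffusion models? arXiv:2605.11773.

[6] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[7] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[8] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[9] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.

[10] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC, 2016.

[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

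[12] P. Diaconis, L. Saloff-Coste. Comparison theorems for reversible Markov chains. Ann. Appl. Probab., 1993.

[13] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[14] K. Ball. An elementary introduction to modern convex geometry. Flavors of Geometry, 1997.

[15] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

# Appendix

## A Proofs of Main Theoretical Results

We use the Gaussian bound $\Pr(\|Z\|>\sqrt d+r)\le e^{-r^2/2}$ throughout.

For the ladders, put $\epsilon_0=e^{-1/(40\tau^2)}$. Their support lies in a set of diameter at most $10^5$ containing the origin. With the factors $\langle\cdot\rangle$ removed, the rungs have total mass at most $5(1+4\cdot160^n)\le e^{6n}$. The weight of the last atom exceeds every other weight by a factor of at least $\langle1\rangle$. Hence
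$$p(\text{last atom})\ge1-\epsilon_0.\tag{3}$$

### A.1 Main Result

**Theorem 4 (Formal version of Theorem 1).** *Let $p$ be supported in $\{\|x\|\le Rt_{\max}\}$ with $R\ge1$. Let $\mu$ have accumulated error $(B,\delta)$ with $0<\delta<1$. Run exact Restart from $\mu$ with $K$ iterations, whose intervals may vary within $(0,t_{\max}]$. Suppose it ends at a level $t>0$ within total variation $\eta$ of $p_t$.*

*(a) The Langevin diffusion $dY_s=\nabla\log p_{t_{\max}}(Y_s)\,ds+\sqrt2\,dW_s$ with $Y_0\sim\mu$ satisfies, for all $M>0$,*
$$TV(\mathrm{Law}(Y_M),p_{t_{\max}})\le\eta+\delta+e^B(K+1)\,t_{\max}\sqrt{d/M}.$$

*(b) Let $\Lambda=R+d+B+\log((K+1)/\delta)$. There is a sampler that takes these parameters, one draw from $\mu$, and any network with error at most $c\,\delta t_{\max}/\Lambda$ at level $t_{\max}$. It makes at most $Ce^{2B}(K+1)^2\Lambda^9/\delta^3$ queries, all at that level. Its output is within $\eta+3\delta$ of $p_{t_{\max}}$ in total variation.*

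*Proof.* Rescale so that $t_{\max}=1$, and write $\nu=p_1$. Let $\mathsf R$ be the Markov kernel that performs the whole Restart run and then adds noise to return to level 1. Then $\nu\mathsf R=\nu$ and $TV(\mu\mathsf R,\nu)\le\eta$.

Integrating the definition of accumulated error over level sets gives $\mu h\le e^B\nu h+\delta$ for $0\le h\le1$. So for $0\le f\le1$,
$$|\mu f-\nu f|\le\eta+\delta+e^B\|\mathsf Rf-f\|_{L^1(\nu)}.\tag{4}$$

(a) Let $P_s$ be the Langevin semigroup, and let $f=P_Mg$ for a smooth compactly supported $g$ with values in $[0,1]$. The drift is smooth and globally Lipschitz, so $f$ is $C^1$ with bounded gradient. By the spectral theorem,
$$\|\nabla f\|_{L^2(\nu)}^2\le\mathrm{Var}_\nu(g)\,\sup_{\lambda\ge0}\lambda e^{-2\lambda M}\le\frac1{8eM}.$$
Since $\nu f=\nu g$, the claim follows from (4) and Lemma 1 by taking the supremum over $g$.

(b) Put $L=C_1\Lambda$ and $M=\lceil C_2e^{2B}(K+1)^2dL^4/\delta^2\rceil$. We choose $C_2$ large first. We then choose $C_1$ large enough that $L\ge2(1+R+\sqrt d)$ and $2e^{-L^2/8}\le1/M$. Let $\mathcal B=\{\|x\|\le L\}$.

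*An approximate density.* Write $\nu(x)\propto e^{-\|x\|^2/2+\psi(x)}$ with $\psi(0)=0$. The gradient $\nabla\psi=D(\cdot,1)$ has norm at most $R$. It is $R^2$-Lipschitz, because its Jacobian is a posterior covariance. We recover $\psi$ by a path integral, a device also used in [13]:
$$\tilde\psi(x)=\frac1N\sum_{i=1}^N x\cdot D_\theta(ix/N,1),\qquad N=\lceil20R^2L^2/\delta\rceil.$$
If the network error is at most $\delta/(20L)$, then $|\tilde\psi-\psi|\le\delta/10$ on $\mathcal B$. The distribution $\tilde\nu\propto\mathbf 1_{\mathcal B}\,e^{-\|x\|^2/2+\tilde\psi}$ therefore satisfies $\tilde\nu\ge e^{-\delta/5}\nu$ on $\mathcal B$, and $TV(\tilde\nu,\nu)\le\delta/2$.

*The sampler.* Run $M$ steps of the lazy Metropolis chain $P$ for $\tilde\nu$, with proposals $x+\sigma Z$ and $\sigma=1/(2L^2)$. A starting point outside $\mathcal B$ is left unchanged. This takes at most $(M+1)N$ queries, which is within the stated bound.

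*Its error.* Let $f=P^Mg$ with $0\le g\le1$. The spectrum of $P$ on $L^2(\tilde\nu)$ lies in $[0,1]$, so the Dirichlet form of $f$ satisfies
$$\frac14\iint(f(x)-f(y))^2\min(\tilde\nu(x),\tilde\nu(y))\,\varphi_\sigma(x-y)\,dx\,dy\le\frac1M,$$
where $\varphi_\sigma$ is the proposal density.

Let $X\sim\nu$. Except with probability $1/M$, we have $\|X\|\le L-1$ and $\|Z\|\le L$. On that event $X$ and $X+\sigma Z$ lie in $\mathcal B$, where $\log\nu$ is $2L$-Lipschitz, so their densities differ by a factor of at most $e$. Consequently
$$\mathbb E\big(f(X+\sigma Z)-f(X)\big)^2\le C/M.$$
Let $\bar f(x)=\mathbb Ef(x+\sigma Z)$, so that $\nabla\bar f(x)=\sigma^{-1}\mathbb E[Z(f(x+\sigma Z)-f(x))]$. The last display gives
$$\|f-\bar f\|_{L^2(\nu)}\le C/\sqrt M,\qquad\|\nabla\bar f\|_{L^2(\nu)}\le CL^2/\sqrt M.$$
Since $\mathsf R$ is a contraction on $L^1(\nu)$, Lemma 1 yields
$$\|\mathsf Rf-f\|_{L^1(\nu)}\le C(K+1)L^2\sqrt{d/M}\le\delta e^{-B}.$$
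Finally, $\tilde\nu f=\tilde\nu g$ implies $|\nu f-\nu g|\le\delta$. Now (4) gives $|\mu P^Mg-\nu g|\le\eta+3\delta$. ∎

**Theorem 5 (Formal version of Theorem 2).** *For $C\le B\le d$ there are a level $t_{\max}$ and a family of pairs $(p,D_\theta)$ on $\mathbb R^d$ with the following properties. Each $p$ is supported in $\{\|x\|\le C\sqrt B\,t_{\max}\}$. Each network has error at most $e^{-cB}t_{\max}$ on $(0,t_{\max}]$. The law $\mu=\mathcal N(0,t_{\max}^2I)$ has accumulated error $(B,e^{-cB})$. Moreover:*

*(a) Exact Restart from $\mu$, with $K=2$ and $t_{\min}=e^{-B}t_{\max}$, ends within $e^{-cB}$ of $p_{t_{\min}}$ in total variation.*

*(b) Euler Restart from $\mu$, with $K=1$ and any admissible grid, has $W_1$ error at most $e^{-cB}$.*

*(c) For every monotone sampler with at most $e^{cB}$ queries, there is a pair on which its output has total variation distance at least $1-e^{-cB}$ from every $p_t$ with $0\le t\le t_{\max}$, and $W_1$ distance at least $1/2$ from $p$.*

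*Proof.* Take the short ladder with $n=\lfloor B/C\rfloor$ and $\tau=10^{-4}/\sqrt n$. Let $D_\theta=\tilde D$ for $t\le\tau$ and $D_\theta=0$ for $t>\tau$. The backward ODE with this network delivers $\mu$ at level $\tau$ from any Gaussian prior $\mathcal N(0,T^2I)$ with $T\ge\tau$.

In the remaining $d-n-2$ coordinates, let the data and the network be zero. These coordinates evolve independently and always have the correct law, so we omit them.

Lemma 3(i) bounds the network error. By (3), $p_\tau\ge\frac12\mathcal N(a_3,\tau^2I)$. On $\{\|x\|\le1\}$ this gives
$$\frac{d\mu}{dp_\tau}\le2e^{(\|a_3\|+1)^2/(2\tau^2)}\le e^B,$$
provided $C$ is large. The complement has $\mu$-probability at most $e^{-n/2}$. This proves the bound on accumulated error.

Except with probability $2e^{-n/2}$, the first two Gaussian vectors drawn by Restart have norm at most $10^{-3}$, so Lemma 2 applies.

For (b), the output is then within $2\epsilon_0$ of $a_3$. It always lies in the convex hull of the support, and (3) gives the claim.

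For (a), apply Lemma 2 with the true denoiser and let the mesh tend to zero. The Euler iterates converge, because $D$ is smooth and globally Lipschitz in $x$ on $[t_{\min},t_{\max}]$. So exact pass 1 ends within $2Ae^{-B}+\epsilon_0$ of $a_3$. After the next forward step, the law is within $e^{-cn}$ of $\mathcal N(a_3,\tau^2I)$ in total variation, and hence of $p_\tau$. The last pass maps $p_\tau$ to $p_{t_{\min}}$ and cannot increase this distance.

For (c), let $Y$ be the output after $Q$ queries. In the blind run of Lemma 3(ii), $(Y,c_2)$ is independent of $g_3$. By that lemma and (9),
$$\Pr(\|Y^c-c_3\|\le0.8)\le(18Q+6)e^{-n/200}.$$
Fix a path for which this bound holds conditionally. By (3), the same event has probability at least $1-\epsilon_0-e^{-n/2}$ under each $p_t$ with $t\le\tau$. This proves the total variation bound. Testing against $\min(\|x^c-c_3\|,0.8)$ proves the $W_1$ bound. ∎

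**Theorem 6 (Formal version of Theorem 3).** *Let $d=4n+2$ and $e^{-n/2}\le\delta\le1$. Let $\pi$ be a distribution on $\{\pm1\}^n$ with all masses at least $e^{-2n}$ and with denoiser $D_\pi$. Let $E$ be any network on $\mathbb R^n$. Write $x^v$ for the last $n$ coordinates of $x\in\mathbb R^d$. There is a random pair $(p,D_\theta)$ that always satisfies (a)–(c), and for which (d) holds.*

*(a) The distribution $p$ is supported in a ball of radius $Cn$, and $TV(p,\delta_a\otimes\pi)\le e^{-n}$ for a point $a$ depending only on $n$.*

*(b) For all $x$ and all $t>0$,*
$$\|D_\theta(x,t)-D(x,t)\|\le\|E(x^v,t)-D_\pi(x^v,t)\|+e^{-n}.$$

*(c) Let $t_{\max}=1200\,\delta/n$ and $K=2$. Euler Restart from $\mathcal N(0,t_{\max}^2I)$ has rounded error at most $\delta$, on any admissible grid and with any network for $p$ of error at most $1/4$.*

*(d) For every monotone sampler making at most $Q$ queries to $D_\theta$, there is an algorithm, not depending on $\pi$ or $E$, that makes at most $Q$ queries to $E$. Its output law is within $18Qe^{-n/200}$ in total variation of the sampler's output law averaged over the pair.*

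*Proof.* Put
$$\tau=\frac{\delta}{n^2},\qquad b=\frac1{400\sqrt n},\qquad b'=\frac1{1200\,n}.$$
We work in the units of Sec 4.1 and multiply all lengths by $1/b'$ at the end. Until then, regard $\pi$ as a distribution on $\{\pm b'\}^n$ and scale $E$ accordingly.

Let $S$ be uniform on $\{\pm1\}^{2n}$, and let $U$ be the law of $bS$. Rounding the masses of $\pi$ to multiples of $4^{-n}$ gives a map $G:\{\pm1\}^{2n}\to\{\pm1\}^n$ such that $b'G(S)$ is within $2^{-n}$ of $\pi$. Write $x^p=(x^s,x^v)$ and take the long ladder with
$$\pi_1=\pi_2=\bar\pi=U\otimes\pi,\qquad\pi_3=\pi_4=\mathrm{Law}(bS,b'G(S)),\qquad\pi_5=\delta_0\otimes\pi.$$
These payloads lie in the ball of radius $0.005$, and the mass condition gives $\pi_3\le e^{2n}\bar\pi$. Part (a) follows from (3).

If neither atom 3 nor atom 4 is visible, the measure defining $\tilde D$ is a product with factor $\pi$. The last block of $\tilde D$ is then $D_\pi(x^v,t)$, and we define $D_\theta$ by replacing that block with $E(x^v,t)$. Otherwise let $D_\theta=\tilde D$. Lemma 3(i) gives (b).

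In the blind run of Lemma 3(ii), each answer is determined by the query, $g_1$, $g_2$ and one value of $E$. The simulator draws $g_1,g_2$ itself and executes that run. This proves (d).

For (c), the network error is at most $b'/4$ in the present units. Let $S$ be the sign vector of the initial $x^s$, which is uniform. Put $\gamma=\delta/(4n)$. Except with probability $0.4\delta+3e^{-d/2}$, both of the following hold:

- initially $S_ix^s_i\ge\gamma\tau$ for all $i$;
- all three Gaussian vectors have norm at most $2\tau\sqrt d\le b'/10$.

Assume this. By Lemma 2, throughout pass $k$ the network's payload block is within $0.26b'$ of the denoiser of $\pi_{2k+1}$.

Each step (1) is a convex combination, and the starting point of a pass has weight at most $2^{-14}$ at its end. The last block of the network has entries of size at most $1.25b'$. Hence $\|x^v\|_\infty\le1.5b'$ at all times.

*Pass 0.* Coordinate $i$ of the denoiser of $U$ is $b\tanh(bx^s_i/t^2)$. Since $b\gamma/\tau=\sqrt n/1600\ge2$, the inequality $S_ix_i^s\ge\gamma\tau$ implies that $S_i$ times the network's output in that coordinate is at least $0.8b$. The inequality therefore persists through the pass. Pass 1 begins with $S_ix^s_i\ge0.6b$ for all $i$.

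*Pass 1.* The points of $\pi_3$ have equal norms and equal masses. While $S_ix^s_i\ge0.6b$ for all $i$, the posterior log-odds of $(bS,b'G(S))$ against any other point are at least
$$\frac{1.2b^2-3nb'^2}{t^2}\ge\frac{0.8b^2}{\tau^2}\ge10n.$$
The other points thus have total posterior mass at most $4^ne^{-10n}$. It follows that the seed inequalities persist, and that $G(S)_i$ times the $i$th entry of the network's last block is at least $0.7b'$. Pass 2 begins with $G(S)_ix^v_i\ge0.5b'$ for all $i$.

*Pass 2.* While these last inequalities hold, the log-odds of $b'G(S)$ against any other point of $\pi$ are at least $b'^2/\tau^2-2n\ge10n$. So again $G(S)_i$ times the network's $i$th entry is at least $0.7b'$, and the inequalities persist. The final output has sign vector $G(S)$.

The rounded error is at most $0.4\delta+3e^{-d/2}+2^{-n}\le\delta$. ∎

*Proof of Corollary 1.* Draw $k$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$. Draw a code of $N=2^k$ independent uniform points $v_i\in\{\pm1\}^n$, and let
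$$\pi=\frac{0.9}{N}\sum_{i=1}^N\delta_{v_i}+0.1\,\mathrm{Unif}(\{\pm1\}^n).\tag{5}$$
Let $E(x,t)=\tanh(x/t^2)$, coordinatewise, whenever this is within $e^{-m}$ of $D_\pi(x,t)$. Otherwise let $E=D_\pi$. Theorem 6(b,c) with $\delta=1/n$ gives the network error and the guarantee for Restart.

Run the simulator of Theorem 6(d) with every query answered by $\tanh(x/t^2)$. Its queries and output are then independent of the code. By Lemma 4, this run differs from the run with $E$ with probability at most $60Q\sqrt{m/n}\le0.3$. Its rounded output is a codeword with probability at most $2^{-n/2}$.

The monotone sampler therefore outputs a codeword with probability at most $0.4$ on average, and hence on some instance. But $\pi$ gives the code mass at least $0.9$. ∎

*Proof of Corollary 2.* Let $\pi_\pm(v)\propto e^{\pm\epsilon v_1}$, and let $E(x,t)=\tanh(x/t^2)$ in both cases. The true denoisers shift the argument of the first $\tanh$ by $\pm\epsilon$, so $E$ has error at most $\epsilon$. Apply Theorem 6 with $\delta=e^{-n/2}$. Parts (b) and (c) give the network error and the guarantee for Restart.

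The simulator has the same output law in both cases, while $TV(\pi_+,\pi_-)=\tanh\epsilon$. By the triangle inequality and convexity of total variation, some instance has rounded error at least $\frac12\tanh\epsilon-18Qe^{-n/200}\ge\epsilon/3$. ∎

### A.2 Slowly varying functions under exact Restart

**Lemma 1.** *Let $\nu$ and $\mathsf R$ be as in the proof of Theorem 4. For every bounded $C^1$ function $f$ with bounded gradient,*
$$\|\mathsf Rf-f\|_{L^1(\nu)}\le3(K+1)\sqrt d\,\|\nabla f\|_{L^2(\nu)}.$$

*Proof.* Use the variance $r=t^2\in(0,1]$ as time, and let $f_r(x)=\mathbb Ef(x+\sqrt{1-r}\,Z)$. Start the run from $\nu$, so that the state $X_r$ always has law $p_{\sqrt r}$. We follow $f_r(X_r)$, which equals $f$ of the state at both ends of the run.

On an ODE segment, $\partial_rf_r=-\frac12\Delta f_r$ and $dX_r/dr=-\frac12\nabla\log p_{\sqrt r}(X_r)$. Gaussian integration by parts gives
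$$\frac d{dr}f_r(X_r)=-\frac12\,\mathbb E_Z\Big[\Big(\frac Z{\sqrt{1-r}}+\nabla\log p_{\sqrt r}(X_r)\Big)\cdot\nabla f\big(X_r+\sqrt{1-r}\,Z\big)\Big].$$
The argument of $\nabla f$ has law $\nu$. The score is a conditional expectation of an $\mathcal N(0,I/r)$ vector, so its second moment is at most $d/r$. It is also independent of $Z$. By Cauchy–Schwarz,
$$\mathbb E\Big|\frac d{dr}f_r(X_r)\Big|\le\frac12\sqrt{\frac d{r(1-r)}}\;\|\nabla f\|_{L^2(\nu)}.$$
The integral of the right side over $(0,1)$ is $\frac\pi2\sqrt d\,\|\nabla f\|_{L^2(\nu)}$.

On a forward step from $r$ to $r'$, we have $\mathbb E[f_{r'}(X_{r'})\mid X_r]=f_r(X_r)$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\mathbb E\big(f_{r'}(X_{r'})-f_r(X_r)\big)^2\le(r'-r)\,\mathbb E\|\nabla f_{r'}(X_{r'})\|^2\le\|\nabla f\|^2_{L^2(\nu)}.$$
The kernel $\mathsf R$ consists of $K+1$ ODE segments and $K+1$ forward steps. Summing the bounds proves the lemma. ∎

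### A.3 Restart follows the ladder

**Lemma 2.** *Consider a ladder with $J=2K+1$ rungs. Run Euler Restart with $K$ iterations from $\mathcal N(0,\tau^2I)$, on an admissible grid and with network error $\epsilon\le1/2000$. Suppose the $K+1$ Gaussian vectors have norm at most $10^{-3}$.*

*(i) At every query of pass $k$, the payload block of $D(x,t)$ is within $\epsilon_0$ of the denoiser of $\pi_{2k+1}$ at $(x^p,t)$.*

*(ii) At every node of the last pass, including $t_{\min}$, the first three blocks of $D(x,t)$ are within $\epsilon_0$ of $a_J$. Those of $x$ are within $2Au+\epsilon+\epsilon_0$ of $a_J$.*

*Proof.* **Costs.** Give a point $x'$ in a component of total weight $\langle\Omega\rangle$ the cost $\|x-x'\|^2-u^2\Omega$. The posterior is proportional to $e^{-\text{cost}/(2t^2)}$ times the unweighted measure.

Say that an atom *beats* a set if every point of the set costs at least $0.1$ more than every point of the atom. For $u\le1$, all beaten sets together have posterior mass at most $e^{6n}e^{-1/(20\tau^2)}$. Discarding them changes the posterior mean by at most $\epsilon_0$.

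The *clock cost* of rung $j$ is $(x^y-Ay_j)^2-u^2A^2W_j$. The rest of the cost is at least $-16$ at every point.

**Induction hypothesis.** We claim that pass $k$ starts with
$$\|x^c-c_{2k}\|\le0.02,\quad|x^h|\le0.005,\quad|x^y-Ay_{2k}|\le0.001A,\quad\|x^p\|\le0.01,\tag{6}$$
where $c_0=0$ and $y_0=0$. This holds for $k=0$.

Let $a=a_{2k+1}$ and $a'=a_{2k+2}$, and let $z$ be the initial value of $x-a$ in the first three blocks. We show that at each node everything except atoms $2k+1$ and $2k+2$ is beaten. These two atoms have the same payload, so this proves (i).

It also shows that the network's first three blocks are within $\epsilon+\epsilon_0\le10^{-3}$ of $(1-\beta)a+\beta a'$ for some $\beta\in[0,1]$. We may take $\beta=0$ if atom $2k+2$ is beaten or absent, and $\beta=1$ if atom $2k+1$ is beaten. By (1), the state then keeps the form
$$x=(1-\lambda)a+\lambda a'+uz+e,\qquad\lambda\in[0,1],\quad\|e\|\le\epsilon+\epsilon_0.\tag{7}$$
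Initially $\lambda=0$, and a step from $u$ to $u'$ replaces $\lambda$ by $(u'/u)\lambda+(1-u'/u)\beta$. Throughout the pass, $|x^h|\le0.006$ and $\|x^p\|\le0.01$. We now verify the claim at a node where (7) holds.

**Rungs of other passes.** By (6), $z^y=-\alpha A$ with $\alpha\in[0.99,1.01]$. Put
$$\xi=k+1-x^y/A=\lambda\rho+u\alpha-e^y/A.$$
Then $|\xi|\le1.02$ and $|\xi-u^2|\le0.27$. For $i\ne0$, the clock cost of rung $2(k+i)+1$ exceeds that of rung $2k+1$ by
$$A^2\big(i^2+2i(\xi-u^2)\big)\ge0.46|i|A^2.$$
Passing to rung $2(k+i)+2$ lowers the clock cost by at most $2\rho|i+\xi|A^2\le0.03|i|A^2$. The rest of the cost of atom $2k+1$ is at most 17. So this atom beats every rung of every other pass.

**Screens.** Apart from the clock, atom $j$ costs at most $\|x^c-c_j\|^2+0.001$. A screen costs at least $(\sqrt H-0.006)^2-\omega u^2$, which is at least its range minus $0.015$. Atom $j$ therefore beats one of its own screens whenever
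$$\|x^c-c_j\|^2\le\text{range}-0.12.\tag{8}$$
Put $q=u/\rho$. By (7), condition (8) holds for all screens of the indicated rung in three situations:

- for rung $2k+1$ if $\lambda=0$, since then $\|x^c-c_{2k+1}\|\le1.02u+0.001$;
- for rung $2k+1$ if $q<3.7$ and $\lambda<1/2$, since then this distance is at most $0.52$;
- for rung $2k+2$ if $q<3.7$, since then $\|x^c-c_{2k+2}\|\le1.02$.

Rung 5 has no screens, so nothing is needed there.

In the last pass there is no rung $2k+2$. Hence $\lambda=0$ throughout, and (ii) follows from (7) and $\|z\|\le2A$.

**Switching rungs.** In an earlier pass, the clock cost of rung $2k+2$ minus that of rung $2k+1$ is $A^2\rho^2\phi=2500\,\phi$, where
$$\Big|\phi-\Big(1-2\lambda-2\alpha q+\frac{q^2}2\Big)\Big|\le10^{-4}.$$
If $|\phi|\ge0.05$, the atom with the smaller clock cost beats the whole other rung. We follow the pass as $q$ decreases.

1. While $q\ge3.7$, the value $\lambda=0$ gives $\phi\ge0.37$. So $\beta=0$, and $\lambda$ stays 0.
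2. Suppose $3<q<3.7$. If $\lambda<1/2$, both atoms beat their own screens, and any $\beta$ is allowed. If $\lambda\ge1/2$, then $\phi\le-0.38$ and $\beta=1$.
3. If $0.7\le q\le3$, then $\phi\le-0.14$ for every $\lambda$, by convexity in $q$ and the values at the endpoints. So $\beta=1$, and such a step preserves $(1-\lambda)/q$. The first node with $q\le3$ has $q>1.5$, so from that node on $1-\lambda\le q/1.5$.
4. If $q<0.7$, this bound gives $\lambda\ge0.53$ and $\phi\le-0.05$. Again $\beta=1$, and the bound persists.

In every case, everything except the two atoms is beaten.

At the end of the pass, $q\le200\cdot2^{-14}$, so $1-\lambda\le0.009$. By (7), $x$ is then within $0.011$ of $a'$ in the path block, within $0.002$ in height, and within $0.0002A$ on the clock. Also $\|x^p\|\le0.007$. Adding noise of norm at most $10^{-3}$ gives (6) for pass $k+1$. ∎

### A.4 Monotone samplers do not see the upper rungs

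For a fixed unit vector $e$ and a uniform unit vector $g\in\mathbb R^n$, we have $\Pr(|e\cdot g|>0.1)\le2e^{-n/200}$ [14, Lemma 2.2]. Also, $\|y-w\|^2\ge\|w\|^2-(e\cdot w)^2$ whenever $y$ is a multiple of $e$. Let $y$ be fixed and let $g,g'$ be independent. Applying the tail bound to $e\cdot g$, $e\cdot g'$ and $g\cdot g'$ shows that, except with probability $6e^{-n/200}$,
$$\|y-g\|^2\ge0.99,\qquad\|y-g-g'\|^2\ge1.76.\tag{9}$$

**Lemma 3.** *(i) We have $\|\tilde D-D\|\le\epsilon_0$ for all $x$. This holds for $t\le\tau$ on the short ladder, and for all $t>0$ on the long ladder.*

*(ii) Suppose a network's answer depends on the path only through the atoms visible at the query. Define the* blind run *of a monotone sampler by treating atoms 3 and 4 as always invisible, and atom 2 as invisible before the first low query. If the sampler makes at most $Q$ queries, its real and blind runs coincide except with probability $18Qe^{-n/200}$.*

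*Proof.* (i) Suppose $\|x^c-c_j\|^2>\ell$. Let $y$ be the projection of $x^c$ onto the ball of radius 7. The ball of radius $1/20$ about $y$ has $F$-mass 1, and each of its points $w$ satisfies
$$\|x^c-w\|^2\le\|x^c-c_j\|^2-(\ell-0.01).$$
This is immediate if $y=x^c$. Otherwise it follows from $\|x^c-c_j\|\ge\|x^c-y\|+2$.

One of the two heights $\pm\sqrt H$ is within squared distance $(x^h)^2+H$ of $x^h$. Since $\pi_j\le e^{2n}\bar\pi$, the ratio of the atom's posterior mass to the screen's is at most
$$e^{2n}\exp\Big(-\frac{\ell-0.01-\text{range}}{2\tau^2u^2}\Big).$$
In every case, some screen makes the numerator at least $0.1u^2$:

| Rung | Level | Screen | Numerator |
|---|---|---|---|
| odd | $u\le1/2$ | $(0.4,-1)$ | $0.39-u^2$ |
| odd | $1/2<u\le1$ | $(0.4,-1)$ | $1.29-u^2$ |
| odd | $u>1$ | $(1.5,\,0.1)$ | $0.19+0.1u^2$ |
| even | $u\le1/4$ | $(1.5,\,16)$ | $0.19+16u^2$ |
| even | $u>1/4$ | $(1.5,\,16)$ | $16u^2-0.71$ |

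The deleted atoms therefore have posterior mass at most $4e^{2n}e^{-1/(20\tau^2)}$. Multiplying by the diameter gives at most $\epsilon_0$.

(ii) Fix the sampler's randomness, and consider the $i$th query of the blind run.

The event that none of the first $i$ queries is low is determined by $g_1$. On that event, so is the query itself. Rung 2 is then not open, so atom 2 has threshold $0.8$, and $g_2$ is independent of the query. Atoms 3 and 4 have thresholds at most $1.7$, and each is separated from the query by at least two independent steps of the path.

On the complementary event, the query is determined by $g_1$ and $g_2$. By monotonicity it has $u\le1/2$, so rung 3 is not open. Atom 3 has threshold $0.8$ and involves the independent step $g_3$. Atom 4 has threshold at most $1.7$ and involves both $g_3$ and $g_4$.

In either case, apply (9) to each such atom, conditionally on the earlier steps of the path. The probability that an atom ignored by the blind run is visible at this query is at most $18e^{-n/200}$. If this never happens, the two runs agree by induction on the queries. A union bound completes the proof. ∎

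### A.5 Random codes at a fixed query

The next lemma adapts the critical-window argument of [6]. The uniform component in (5) lets us control the true denoiser at an arbitrary input, as the uniform error model requires.

**Lemma 4.** *Let $\pi$ be the random distribution (5), and let $\log n\le m\le n/16$. For every fixed $(x,t)$,*
$$\Pr\big(\|D_\pi(x,t)-\tanh(x/t^2)\|>e^{-m}\big)\le60\sqrt{m/n}.$$

*Proof.* Put $w=x/t^2$ and define
$$\mathcal L(v)=\frac{e^{w\cdot v}}{\prod_j\cosh w_j},\qquad V=\frac1N\sum_{i=1}^N\mathcal L(v_i)\,(v_i-\tanh w).$$
The summands have mean zero, and
$$D_\pi-\tanh w=\frac{0.9\,V}{0.1+0.9\,N^{-1}\sum_i\mathcal L(v_i)}.$$
The norm of this difference is at most $9\|V\|$.

For uniform $v$, let $\Psi(\lambda)=\log\mathbb E\,\mathcal L(v)^{1+\lambda}$ and $h=\Psi'(0)$. We have $\Psi(0)=0$ and, for $|\lambda|\le1/2$,
$$\Psi''(\lambda)=\sum_jw_j^2\,\mathrm{sech}^2\big((1+\lambda)w_j\big)\le4n.$$
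Thus $\Psi(\lambda)\le\lambda h+2n\lambda^2$.

For independent centered variables, $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$ when $1\le r\le2$ [15]. For $0<r<1$ the same bound follows from subadditivity. Conditionally on $k$, each coordinate of $V$ therefore satisfies
$$\mathbb E|V_j|^{1+\lambda}\le6\exp\big(-\lambda(\log N-h)+2n\lambda^2\big),\qquad|\lambda|\le\tfrac12.$$

Suppose $|\log N-h|\ge8\sqrt{nm}$. Choose $\lambda=\pm2\sqrt{m/n}$, with the sign of $\log N-h$. The right side is then at most $6e^{-8m}$. By Markov's inequality and a union bound, $\|V\|_\infty\le e^{-2m}$ except with probability $6ne^{-5m}\le6n^{-4}$. On that event, $9\|V\|\le9\sqrt n\,e^{-2m}\le e^{-m}$.

At most $24\sqrt{nm}+1$ of the $\lfloor n/2\rfloor$ values of $k$ satisfy $|k\log2-h|<8\sqrt{nm}$. Adding the two probabilities proves the lemma. ∎
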